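\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Air-FedMR: A Multi-Rate Aggregation Mechanism with Optimal Training Time for Grouping Asynchronous Federated Learning under Label Skew}
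\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In grouping asynchronous federated learning (FL), each group of workers aggregates its models over the air and reports to a parameter server at its own pace. The convergence theorem of Ma et al.\ for this architecture has a rate governed by the maximum staleness, and an error floor proportional to the squared earth mover distance (EMD) between group and global label distributions. We propose a multi-rate mechanism (Air-FedMR) that changes only the server. It takes accelerated steps at the pace of fast groups and corrects their label bias with late reports from slower groups. Under weaker assumptions, the condition number $\kappa$ improves to $\sqrt\kappa$ and the error floor disappears. The EMD is replaced by a multi-rate EMD, which measures, at all time scales jointly, how far the global label distribution is from the affine hull of the groups that can answer in time. We prove that this quantity determines the optimal training time. For every collection of label distributions and group speeds, every $\kappa\ge13$ and a noiseless channel, no randomized server improves on Air-FedMR in high dimension by more than absolute constants in time and accuracy.
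\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning (FL) trains a model on data that stay at edge devices, called workers \cite{mcmahan}. Over-the-air computation (AirComp) lets many workers upload at once \cite{zhu}, but makes all of them wait for the slowest. The Air-FedGA mechanism of Ma et al.\ \cite{ma} therefore synchronizes workers only within groups. The parameter server (PS) mixes each group's model into the global model when it arrives.

The main theorem of \cite{ma} concerns $L$-smooth, $\mu$-strongly convex losses whose class gradients are bounded by $G$. For a learning rate $\gamma\in(\frac1{2L},\frac1L)$ and an initial gap $\Delta$, it bounds the expected gap after $T$ rounds by $\rho^T\Delta+\delta$, where
\begin{equation}\label{eq:old}
\rho=\Big[1-\big(2\mu\gamma-\tfrac\mu L\big)\sum_j\psi_j\beta_j\Big]^{\frac1{1+\tau_{\max}}},\qquad
\delta=\frac{\sum_j\psi_j\beta_j(\gamma L\Lambda_j^2G^2+L^2\max_tC_t)}{(2\mu\gamma L-\mu)\sum_j\psi_j\beta_j}.
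\end{equation}
Here $\psi_j$, $\beta_j$ and $\Lambda_j$ are the participation frequency, data share and EMD of group $j$. The maximum staleness is $\tau_{\max}$, and $C_t$ bounds the aggregation error. We write $\kappa=L/\mu$.

This bound has three limitations. \textbf{1) Stragglers}: halving the error takes at least order $(1+\tau_{\max})\kappa$ rounds, even if the slowest group holds redundant data. \textbf{2) Data Non-IID}: the residual is at least a weighted average of $G^2\Lambda_j^2/\mu$, however long training runs. \textbf{3) No converse}: it is not known how much of either cost is necessary. Waiting for every group removes the label bias but slows every step, and ignoring slow groups keeps the bias. We determine the best trade-off between the two. Table~\ref{tbl:compare} compares the guarantees.

\begin{table}[h]\centering
\caption{Order of the guaranteed training time for accuracy $\varepsilon$ over a noiseless channel. Group $j$ has period $p_j$ and label distribution $\bb_j$, and $p_1\le\dots\le p_M$.}\label{tbl:compare}
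\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l|l}\hline
Mechanism & Training time & Range\\\hline
Air-FedGA \cite{ma} & $(1+\tau_{\max})\kappa\ln\frac\Delta\varepsilon$ rounds or more & $\varepsilon>\delta$\\
Acceleration, waiting for all groups & $p_M\sqrt\kappa\ln\frac\Delta\varepsilon$ & all $\varepsilon$\\
Air-FedMR, simple weights & $p_1\sqrt\kappa\ln\frac\Delta\varepsilon+\frac{G^2}{\mu\varepsilon}\big(\sum_j\beta_j\sqrt{p_j}\,\|\bb_j-\bb_1\|_1\big)^2$ & all $\varepsilon$\\
Air-FedMR, best weights (optimal) & $\sqrt\kappa\int_{\Theta(\varepsilon)}^\Delta H(e)\frac{de}e$, with $H$ from \eqref{eq:H} & all $\varepsilon$\\\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We design Air-FedMR, which keeps the groups, local updates and analog transmissions of \cite{ma} and replaces the update rule of the PS. Its convergence bound (Theorem~\ref{thm:main}) covers channel noise and needs smoothness and convexity only for the global loss.
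\item We deduce that the linear rate can be that of the \emph{fastest} group, with no error floor. Slow groups then add a term that does not depend on $L$ (Corollary~\ref{cor:fast}).
\item We solve the noiseless training time problem under our assumptions (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The bounds match for each given set of label distributions and speeds. They lose no logarithm and no factor depending on the number of groups or classes.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} presents the model and the mechanism. Section~\ref{sec:conv} proves convergence, Section~\ref{sec:time} proves optimality, and Section~\ref{sec:concl} concludes.

\section{Related Works}\label{sec:related}

\subsection{Asynchronous Federated Learning}
The mixing rule of \cite{ma} is of the type introduced by Xie et al.\ \cite{xie}. Mishchenko et al.\ \cite{mishchenko} and Koloskova et al.\ \cite{koloskova} remove the maximum delay from the analysis of asynchronous SGD. With heterogeneous data and arbitrary delays, the bound of \cite{mishchenko} keeps a residual. Stored gradients \cite{dude} or rescaled steps \cite{rescaled} remove this bias, and FedRAW \cite{fedraw} reweights updates to protect rare labels.

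Tyurin and Richt\'arik \cite{malenia} give optimal time complexities for arbitrary heterogeneity, where the slowest worker multiplies the optimization term. Tyurin \cite{tyurin} shows that generic first- and second-order similarity does not improve the worst-case dependence on the mean computation time.

These results do not use the linear relations that label skew creates among the local losses. To our knowledge, the optimal time for given label distributions and speeds was not known.

\subsection{Federated Learning via Over-the-air Computation}
Analog aggregation for FL was studied by Zhu et al.\ \cite{zhu}. Sery et al.\ \cite{sery} reduce the effect of noise by time-varying precoding, Jha et al.\ \cite{jha} prove limits for coded gradients, and Xiang et al.\ \cite{xiang} treat heterogeneous mobile networks. Those works concern the channel. We take the transmitters as given and study the joint cost of label skew and unequal speeds.

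\subsection{Optimization with Oracles of Different Costs}
Gradient sliding \cite{lan,kovalev} queries two parts of an objective at different frequencies. Multilevel Monte Carlo \cite{giles,hu} combines many biased estimators to reduce total sampling cost. Our setting has both many levels and latency: a correction arrives after the iterate has moved on.

We borrow the telescoping estimator from \cite{giles} and the linear coupling form of acceleration from \cite{coupling}. Our rule for late corrections adapts the worst-case certainty equivalence principle of $H^\infty$ control \cite{basar}. The lower bound builds on smoothed maxima of linear functions \cite{ny,guzman}, and on flat regions and random rotations that hide directions \cite{ws,graph}. The new ingredients are the multi-rate EMD, a regret bound in terms of it, and a hard instance built from its dual.

\section{System Model}\label{sec:model}

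\subsection{Federated Learning under Label Skew}
There are $K$ classes with differentiable losses $\ell_k:\R^q\to\R$. In \cite{ma}, $\ell_k$ is the expected cross-entropy on class $k$. As there, it is the same function on every worker.

The workers form $M$ groups. Group $j$ holds $D_j$ samples, a share $\beta_j$ of all data, with label distribution $\bb_j=(\beta_j^1,\dots,\beta_j^K)$. The global label distribution is $\blam=\sum_j\beta_j\bb_j$, and $\Lambda_j=\|\blam-\bb_j\|_1$. The group and global losses are
\begin{equation}
F_j=\sum_k\beta_j^k\ell_k,\qquad F=\sum_k\lambda_k\ell_k .
\end{equation}
Let $\w^*$ minimize $F$, let $F^*=F(\w^*)$, and suppose $F(\w_0)-F^*\le\Delta$.

After receiving a model $\w$, the workers of group $j$ take a gradient step and transmit together. At that round $t$ the PS receives $\sigma_tD_j(\w-\gamma\nabla F_j(\w))+\mathbf n_t$, and then sends the group a new model. The scaling factors $\sigma_t>0$ are given, as in \eqref{eq:old}. The noise vectors are independent and centered, with $\E\|\mathbf n_t\|^2\le\sigma_0^2$. Since the PS knows $\w$, it obtains an unbiased estimate $\hat\nabla F_j(\w)$ with variance at most
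\begin{equation}
\varsigma_j^2=\sup_{t:\ \text{group $j$ transmits}}\ \frac{\sigma_0^2}{(\gamma\sigma_tD_j)^2}.
\end{equation}

Group $j$ participates at least once in every time interval of length $p_j$, its \emph{period}. We order the groups so that $p_1\le\dots\le p_M$. The participation times are otherwise arbitrary, and do not depend on the noise or on the choices of the PS. If time is counted in rounds, one may take $p_j=1+\tau_{\max}$.

\subsection{Multi-Rate Aggregation (Air-FedMR)}
Training proceeds in stages. A stage starts from a model $\w$ and has $n=2^J$ steps, each of duration $3h$, where $h\ge p_1$. It is summarized in Alg.~\ref{alg}.

\subsubsection{Label Mixtures}
For each level $l=0,\dots,J$, the PS chooses real weights $a_j^l$ such that
\begin{equation}\label{eq:adm}
\sum_ja_j^l=1,\qquad a_j^l=0\ \text{ if }p_j>2^lh .
\end{equation}
Negative weights are allowed. Put $a_j^{-1}=0$, $\bnu^l=\sum_ja_j^l\bb_j$ and $c_k^l=\lambda_k-\nu_k^l$. Define
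\begin{equation}\label{eq:Gamma}
\Gamma_k=\Big(\sum_{l=0}^J2^{l-J}(c_k^l)^2\Big)^{1/2},\qquad
\Gamma=\sum_k\Gamma_k,\qquad
V=\sum_{l=0}^J2^{l-J}\sum_j(a_j^l-a_j^{l-1})^2\varsigma_j^2 .
\end{equation}
The \emph{multi-rate EMD} $\Gamma(h,n)$ is the minimum of $\Gamma$ subject to \eqref{eq:adm}. It is the value of a second-order cone program in the label distributions and periods. We set $\Gamma(h,n)=\infty$ for $h<p_1$.

\subsubsection{Reports}
Step $s$ has a query point $\x_s$. At level $l$, the steps are cut into consecutive windows of $2^l$ steps. For a window $\mathcal W$, the PS draws an independent uniform index $s\in\mathcal W$ and requests the \emph{report}
\begin{equation}\label{eq:report}
2^l\sum_j(a_j^l-a_j^{l-1})\hat\nabla F_j(\x_s).
\end{equation}
The level-0 report of step $s$, denoted $\hat\g_s$, is computed during that step and opened at its end. A report of level $l\ge1$ is computed during the next level-$l$ window and opened at the end of that window. It is omitted if the stage has no such window. No report is used before it is opened.

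These deadlines can be met. Let $l_j$ be the least $l\ge0$ with $p_j\le2^lh$. Group $j$ is needed only at levels $l\ge l_j$. Each level-$l_j$ window lasts at least $3p_j$, which suffices to wait for the group and obtain two gradients. In the $i$-th such window, the group serves level $l_j$ and level $l_j+1+v$, where $2^v$ is the largest power of two dividing $i$. Every window of level $l_j+1+v$ contains exactly one index $i\equiv2^v\pmod{2^{v+1}}$, so every request is served. A group with no pending request is sent $\w$, and its answer is ignored.

\subsubsection{Compensation for Late Reports}
Let $\mathbf S_r$ be the sum of all reports opened by the end of step $r$. For $u\le r$, let $l(u,r)$ be the highest level at which the report of the window containing $u$ has been opened by then. Consider the following equations in unknown vectors $\bv_u,\bG_{k,u}\in\R^q$, where classes with $\Gamma_k=0$ are left out:
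\begin{equation}\label{eq:constraint}
\sum_{u\le r}\bv_u-\sum_{u\le r}\sum_kc_k^{l(u,r)}\bG_{k,u}=\mathbf S_r .
\end{equation}
The unknowns represent noisy global gradients and class gradients. Let $\mathcal E_s$ be the affine set of $(\bv_u,\bG_{k,u})_{u\le s}$ that satisfy \eqref{eq:constraint} for all $r\le s$. With $\alpha=4/(\mu n)$ and $\omega_k=4n\Gamma\Gamma_k$, define
\begin{equation}\label{eq:Psi}
\Psi_s=\sum_{u\le s}\ip{\z_u-\w}{\bv_u}+\frac\alpha2\Big\|\sum_{u\le s}\bv_u\Big\|^2-\alpha\sum_{u\le s}\Big(\|\bv_u\|^2+\sum_k\omega_k\|\bG_{k,u}\|^2\Big).
\end{equation}
Starting from $\z_1=\w$, the PS acts on the worst explanation of what it has seen:
\begin{equation}\label{eq:z}
\z_{s+1}=\w-\alpha\sum_{u\le s}\hat\bv_u,\qquad(\hat\bv,\hat\bG)=\arg\max_{\mathcal E_s}\Psi_s .
\end{equation}
This quadratic problem separates over the $q$ coordinates. Hence $\z_{s+1}-\w$ is a linear combination of $\mathbf S_1,\dots,\mathbf S_s$, with scalar coefficients that can be computed before training.

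\begin{algorithm}[h]
\caption{One Stage of Air-FedMR at the Parameter Server}\label{alg}
\begin{algorithmic}[1]
\STATE $\y_0=\z_1=\w$, \ $\alpha=4/(\mu n)$, \ $m=2\alpha L$
\FOR{$s=1$ to $n$}
\STATE $\x_s=(\z_s+m\y_{s-1})/(1+m)$
\STATE Request $\hat\g_s$, and the reports of all windows of levels $l\ge1$ that ended at step $s-1$
\STATE At the end of the step, open the reports that are due and form $\mathbf S_s$
\STATE Set $\y_s=\x_s-\hat\g_s/L$ and compute $\z_{s+1}$ by Eq.~\eqref{eq:z}
\ENDFOR
\STATE \textbf{return} $\w^+=\frac1n\sum_s\x_s$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{a1}
$F$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a2}
$F$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}
\begin{assumption}[Gradient bound]\label{a3}
There are $G>0$ and a differentiable function $R$ such that $\|\nabla\ell_k(\w)-\nabla R(\w)\|\le G$ for all $k$ and $\w$.
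\end{assumption}
Ma et al.\ impose the first two conditions on every worker, although their proof uses them only for $F$. Their gradient bound is the case $R=0$. That case conflicts with strong convexity on all of $\R^q$, and allowing a common term $R$, such as a regularizer, removes the conflict. The PS need not know $R$. Our convergence bound needs no bound on the model norm.

\subsection{Analysis of Convergence Bound}
We first show that the rule \eqref{eq:z} pays for all missing corrections through $\Gamma$ alone.

\begin{lemma}\label{lem:regret}
The maximizer in \eqref{eq:z} exists and is unique. If $(\bv,\bG)\in\mathcal E_n$ and all $\|\bG_{k,u}\|\le G$, then
\begin{equation}\label{eq:regret}
\sum_{s=1}^n\ip{\bv_s}{\z_s-\w^*}\le\frac{\|\w-\w^*\|^2}{2\alpha}+\alpha\sum_{s=1}^n\|\bv_s\|^2+4\alpha n^2G^2\Gamma^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $l\ge1$, the level-$l$ report covering step $u$ is due at step $(\lceil u/2^l\rceil+1)2^l$. This number increases with $l$ and is less than $u+2^{l+1}$. So $l(u,s)=l$ implies $s-u<2^{l+2}$, and
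\[
\sum_{u\le s}\big(c_k^{l(u,s)}\big)^2\le\sum_l2^{l+2}(c_k^l)^2=4n\Gamma_k^2 .
\]
The set $\mathcal E_s$ is nonempty, since \eqref{eq:constraint} can be solved successively for the $\bv_r$. Let $(\bv',\bG')$ be a difference of two of its points. We apply Cauchy--Schwarz to \eqref{eq:constraint} with $r=s$ and use $\sum_k4n\Gamma_k^2/\omega_k\le1$. This gives
\begin{equation}\label{eq:cs}
\Big\|\sum_{u\le s}\bv'_u\Big\|^2\le\sum_{u\le s}\sum_k\omega_k\|\bG'_{k,u}\|^2 .
\end{equation}
Thus the quadratic part of $\Psi_s$ is negative definite along $\mathcal E_s$, which proves the first claim.

Let $\mathcal E_s^+$ be $\mathcal E_s$ with unconstrained variables of index $s+1$ appended. By \eqref{eq:cs}, its directions satisfy
\[
\frac12\Big\|\sum_{u\le s+1}\bv'_u\Big\|^2\le\|\bv'_{s+1}\|^2+\sum_{u\le s}\sum_k\omega_k\|\bG'_{k,u}\|^2 .
\]
Hence $\Psi_{s+1}$ is concave on $\mathcal E_s^+$. Consider the point $(\hat\bv,\hat\bG)$ extended by zeros. There, the derivative of $\Psi_{s+1}$ along $\mathcal E_s$ vanishes by optimality. The derivative in $\bG_{k,s+1}$ is zero, and the derivative in $\bv_{s+1}$ is $\z_{s+1}-\w+\alpha\sum_{u\le s}\hat\bv_u=0$. So this point maximizes $\Psi_{s+1}$ on $\mathcal E_s^+$. Since $\mathcal E_{s+1}\subseteq\mathcal E_s^+$,
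\[
\max_{\mathcal E_{s+1}}\Psi_{s+1}\le\max_{\mathcal E_s}\Psi_s .
\]
This also holds for $s=0$ with $\Psi_0=0$. Therefore $\Psi_n(\bv,\bG)\le0$. We add the inequality
\[
\Big\langle\w-\w^*,\sum_s\bv_s\Big\rangle\le\frac{\|\w-\w^*\|^2}{2\alpha}+\frac\alpha2\Big\|\sum_s\bv_s\Big\|^2
\]
and use $\sum_k\omega_k=4n\Gamma^2$ to obtain \eqref{eq:regret}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $n=2^J\ge\sqrt{32\kappa}$, and let the weights satisfy \eqref{eq:adm}. One stage takes time $3nh$ and gives
\begin{equation}\label{eq:stage}
\E[F(\w^+)]-F^*\le\frac12\big(F(\w)-F^*\big)+\frac{44G^2\Gamma^2+8V}\mu .
\end{equation}
If the stage is repeated from $\w_0$, the latest model $\w_T$ at time $T$ satisfies
\begin{equation}\label{eq:main}
\E[F(\w_T)]-F^*\le2^{-\lfloor T/(3nh)\rfloor}\Delta+\frac{88G^2\Gamma^2+16V}\mu .
\end{equation}
\end{theorem}
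\begin{IEEEproof}
Let $\g_s=\nabla F(\x_s)$ and $\bG_{k,s}=\nabla\ell_k(\x_s)-\nabla R(\x_s)$. Let $\mathcal F_s$ be generated by the sampled indices and channel noise of the reports opened by the end of step $s$. The points $\x_1,\dots,\x_s$ and $\z_s$ are $\mathcal F_{s-1}$-measurable.

Reports opened at step $s$ use indices and noise that are independent of each other and of $\mathcal F_{s-1}$. Such a report, for a level-$l$ window $\mathcal W$, has conditional mean
\[
\sum_{u\in\mathcal W}\sum_k(\nu_k^l-\nu_k^{l-1})\nabla\ell_k(\x_u),\qquad\bnu^{-1}=0 .
\]
Let $\bxi_s$ be the total deviation of these reports from their conditional means, and put $\bv_s=\g_s+\bxi_s$. The reports covering a step are opened in order of level, so their means telescope:
\[
\mathbf S_r=\sum_{u\le r}\sum_k\nu_k^{l(u,r)}\nabla\ell_k(\x_u)+\sum_{u\le r}\bxi_u .
\]
Since $\sum_kc_k^l=0$, this is \eqref{eq:constraint}. Thus Lemma~\ref{lem:regret} applies to $(\bv,\bG)$.

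Next we bound the variances. For $l\ge1$, the entries of $\bnu^l-\bnu^{l-1}$ sum to zero. The noiseless part of \eqref{eq:report} therefore has norm at most $2^lG\|\bnu^l-\bnu^{l-1}\|_1$. Minkowski's inequality gives
\[
\Big(\sum_{l\ge1}2^l\|\bnu^l-\bnu^{l-1}\|_1^2\Big)^{1/2}\le\sum_k\Big(\sum_{l\ge1}2^l(c_k^l-c_k^{l-1})^2\Big)^{1/2}\le(1+\sqrt2)\sqrt n\,\Gamma .
\]
There are at most $n/2^l$ reports of level $l$, and $|c_k^0|\le\sqrt n\,\Gamma_k$. Consequently,
\begin{equation}\label{eq:var}
\sum_s\E\|\bxi_s\|^2\le n^2(6G^2\Gamma^2+V),\qquad\E\|\hat\g_s-\g_s\|^2\le n(G^2\Gamma^2+V).
\end{equation}
We take expectations in \eqref{eq:regret} and use $\E[\bxi_s\mid\mathcal F_{s-1}]=0$ and $\|\w-\w^*\|^2\le2(F(\w)-F^*)/\mu$. This yields
\begin{equation}\label{eq:reg2}
\sum_s\E\big[\ip{\g_s}{\z_s-\w^*}-\alpha\|\g_s\|^2\big]\le\frac{F(\w)-F^*}{\alpha\mu}+\alpha n^2(10G^2\Gamma^2+V).
\end{equation}

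By smoothness,
\[
F(\y_s)\le F(\x_s)-\frac{\|\g_s\|^2}{2L}+\frac{\|\hat\g_s-\g_s\|^2}{2L}.
\]
Since $\x_s-\z_s=m(\y_{s-1}-\x_s)$ and $m=2\alpha L$, convexity gives
\begin{align*}
F(\x_s)-F^*&\le m\ip{\g_s}{\y_{s-1}-\x_s}+\ip{\g_s}{\z_s-\w^*}\\
&\le m\big(F(\y_{s-1})-F(\y_s)\big)+\alpha\|\hat\g_s-\g_s\|^2+\ip{\g_s}{\z_s-\w^*}-\alpha\|\g_s\|^2 .
\end{align*}
Summing over $s$ and using \eqref{eq:var}, \eqref{eq:reg2} and Jensen's inequality, we obtain
\[
\E[F(\w^+)]-F^*\le\Big(\frac mn+\frac1{\alpha\mu n}\Big)\big(F(\w)-F^*\big)+\alpha n(11G^2\Gamma^2+2V).
\]
Here $m/n=8\kappa/n^2\le1/4$ and $\alpha n=4/\mu$, which proves \eqref{eq:stage}. Iterating gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Discussions}
The simplest weights, $a_j^l=\beta_j$, wait for every group and give $\Gamma=0$. Alg.~\ref{alg} is then an ordinary accelerated method. We record this case for comparison with \eqref{eq:old}.

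\begin{corollary}\label{cor:wait}
Count time in rounds and let $h=1+\tau_{\max}$. For every power of two $n\ge\sqrt{32\kappa}$,
\[
\E[F(\w_T)]-F^*\le2^{-\lfloor T/(3n(1+\tau_{\max}))\rfloor}\Delta+\frac{16}{\mu n}\sum_j\beta_j^2\varsigma_j^2 .
\]
\end{corollary}
The EMD term is absent, and the least $n$ replaces $\kappa$ by $O(\sqrt\kappa)$. To compare the noise terms, let $W_t$ and $\eta_t$ be the model bound and denoising factor of \cite{ma}. There $C_t=(a-1)^2W_t^2+a^2v_t$, with $a=\sigma_t/\sqrt{\eta_t}$ and $v_t=\sigma_0^2/(\sigma_tD_j)^2$. If the noise does not exceed the signal bound, that is $v_t\le W_t^2$, then $C_t\ge v_t/2$. Since $\gamma>1/(2L)$ and $\delta\ge L^2\max_tC_t/\mu$, the residual above is then at most $128\delta/n$.

Using all levels removes the slow groups from the linear rate.

\begin{corollary}\label{cor:fast}
Let $\varsigma=\max_j\varsigma_j$ and $B=\big(\sum_j\beta_j\sqrt{p_j}\,(G\|\bb_j-\bb_1\|_1+\varsigma)\big)^2$. For $0<\varepsilon\le\Delta/2$, Air-FedMR reaches expected gap $\varepsilon$ in time
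\[
O\Big(p_1\sqrt\kappa\,\ln\frac\Delta\varepsilon+\frac B{\mu\varepsilon}\Big).
\]
\end{corollary}
\begin{IEEEproof}
Take $h=p_1$. At level $l$, give weight $\beta_j$ to each group $j\ne1$ with $p_j\le2^lh$, and the remaining weight to group 1. Then $c_k^l=\sum_{j:p_j>2^lh}\beta_j(\beta_j^k-\beta_1^k)$. Since $\sum_{l:2^lh<p_j}2^lh\le2p_j$, Minkowski's inequality gives
\[
nh\Gamma^2\le2\Big(\sum_j\beta_j\sqrt{p_j}\,\|\bb_j-\bb_1\|_1\Big)^2 .
\]
Since $2^{l_j}h\le2p_j$, we also have
\[
nhV\le\varsigma^2\Big[h+2\sum_{l\ge1}2^lh\Big(\sum_{j:l_j=l}\beta_j\Big)^2\Big]\le5\varsigma^2\Big(\sum_j\beta_j\sqrt{p_j}\Big)^2 .
\]
So the last term of \eqref{eq:stage} is at most $88B/(\mu nh)$. Let $e_i=(3/4)^i\Delta$. In stage $i\ge0$, use the least power of two $n\ge\max\{\sqrt{32\kappa},352B/(\mu he_i)\}$. This lowers the bound on the expected gap from $e_i$ to $e_{i+1}$. Summing $3nh$ over the stages with $e_i>\varepsilon$ proves the claim.
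\end{IEEEproof}

For example, take a noiseless channel and two equal groups that each hold a different class, with $p_1=1$ and $p_2=\sqrt\kappa$. The bound \eqref{eq:old} never falls below $G^2/\mu$. To reach a small constant fraction of this value, waiting for both groups guarantees time $O(\kappa\ln(\Delta/\varepsilon))$. Corollary~\ref{cor:fast} gives $O(\sqrt\kappa\ln(\Delta/\varepsilon))$.

\section{Problem Formulation and Optimal Training Time}\label{sec:time}

\subsection{Problem Formulation}
Fix the label distributions, data shares, periods and $L,\mu,G,\Delta$, and let $\w_0=0$. In this section the channel is noiseless, and group $j$ returns $\nabla F_j(\w)$ exactly $p_j$ time units after receiving $\w$.

A \emph{protocol} is any randomized rule by which the PS sends models to idle groups and forms an output $\w_T$, using the answers received so far. No linear-span condition is imposed. In analogy with the model bound of \cite{ma}, these models must have norm at most some finite $W$ that does not depend on $q$. Air-FedMR qualifies, because it forms finitely many linear combinations with dimension-free coefficients, and $\|\nabla F_j(\w)\|\le\sqrt{2L\Delta}+L\|\w\|+2G$. The problem is
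\begin{align*}
\textbf{(P1)}:\quad&T^*(\varepsilon)=\inf_{\text{protocols}}T\\
\textbf{s.t.}\quad&\E[F(\w_T)]-F^*\le\varepsilon\ \text{ for all $q$ and all losses with Assumptions~\ref{a1}--\ref{a3} and }F(0)-F^*\le\Delta .
\end{align*}

Let $n_\kappa$ be the least power of two with $n_\kappa\ge\sqrt{32\kappa}$. The map $h\mapsto\Gamma(h,n_\kappa)$ is a nonincreasing, right-continuous step function that vanishes at $p_M$. So we can define
\begin{equation}\label{eq:H}
H(e)=\min\{h:\ G^2\Gamma(h,n_\kappa)^2\le\mu e\},\qquad
\mathcal T(\varepsilon)=\sqrt\kappa\int_\varepsilon^\Delta H(e)\,\frac{de}e .
\end{equation}
The function $H$ is nonincreasing, with values in $[p_1,p_M]$. Up to constants, it is the shortest step that still makes progress at error level $e$.

\subsection{Choice of Step Durations and Weights}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that Air-FedMR achieves $T^*(\varepsilon)\le C\,\mathcal T(\varepsilon/235)$ for $0<\varepsilon<\Delta$.
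\end{theorem}
\begin{IEEEproof}
Let $e_i=(3/4)^i\Delta$, and let $S$ be the least index with $e_S\le\varepsilon$. In stage $i=0,\dots,S-1$, use $n=n_\kappa$, $h=H(e_i/176)$ and weights attaining $\Gamma(h,n)$. By \eqref{eq:stage}, the expected gap after this stage is at most $e_i/2+e_i/4=e_{i+1}$. Since $H$ is nonincreasing, the total time is
\[
3n_\kappa\sum_{i<S}H(e_i/176)\le\frac{3n_\kappa}{\ln(4/3)}\int_{e_S/176}^{\Delta/176}H(e)\,\frac{de}e .
\]
Finally, $n_\kappa<12\sqrt\kappa$ and $e_S>3\varepsilon/4$.
\end{IEEEproof}

\subsection{Lower Bound}
The hard instance is a chain of hidden directions. Its global gradient depends on directions far ahead in the chain, but these terms cancel in the losses of fast groups. Three lemmas prepare the construction. The first obtains the cancelling coefficients from the dual of the multi-rate EMD.

\begin{lemma}\label{lem:dual}
Let $n=2^J$ and $\Gamma=\Gamma(h,n)$.
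\begin{enumerate}
\item[(a)] $\Gamma(h,n')\le\sqrt2\,\Gamma$ for every power of two $n'\ge n$.
\item[(b)] If $0<\Gamma\le\infty$, there are $f_0,\dots,f_J\ge0$ with sum one and $\bphi^0,\dots,\bphi^J\in\R^K$ with the following properties. Whenever $f_l>0$,
\begin{equation}\label{eq:cancel}
\ip{\blam}{\bphi^l}=0,\qquad\ip{\bb_j}{\bphi^l}=-1\ \text{ for all $j$ with }p_j\le2^lh .
\end{equation}
Moreover, $\sum_l2^{-l}(f_l\phi_k^l)^2\le4/(n\Gamma^2)$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Reuse the level-$J$ weights at all higher levels. In \eqref{eq:Gamma}, the total coefficient of $(c_k^J)^2$ stays below 2, and the other coefficients do not increase.

(b) If $\Gamma=\infty$, no group has $p_j\le h$, so we take $f_0=1$ and all $\bphi^l=0$. Otherwise $\Gamma$ is the distance from the origin to an affine set in the mixed $\ell_1(\ell_2)$ norm. By norm duality, there are $\bth^l\in\R^K$ with $\sum_l(\theta_k^l)^2\le1$ for every $k$, such that
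\[
\sum_l2^{(l-J)/2}\ip{\bth^l}{\blam-\bnu^l}=\Gamma
\]
for all weights satisfying \eqref{eq:adm}. The levels can be varied separately. Hence $d_l=\ip{\bth^l}{\blam-\bb_j}$ is the same for all $j$ with $p_j\le2^lh$. Also $d_l\ge0$, since otherwise changing the sign of $\bth^l$ would violate H\"older's inequality at the optimal weights.

Set $f_l=2^{(l-J)/2}d_l/\Gamma$. Put $\phi_k^l=(\theta_k^l-\ip{\blam}{\bth^l})/d_l$ if $d_l>0$, and $\phi_k^l=0$ otherwise. Then $\sum_lf_l=1$ and \eqref{eq:cancel} holds. Since $\blam$ is a probability vector, the triangle inequality gives $\sum_l(d_l\phi_k^l)^2\le4$, which is the last claim.
\end{IEEEproof}

We next build the chain. Let $L'=L-\mu\ge12n^2\mu$. For $i=1,\dots,I$, let $m_i=16^{1-i}m_1>0$ and $e_i=m_i^2/(\mu n)$. Let $A$ be block diagonal, with $I$ nonnegative $n\times3n$ blocks whose rows sum to one and whose columns sum to at most one.

Number the rows $s=1,\dots,nI$, let $i(s)$ be the block of row $s$, and put $o_s=\frac2{L'}\sum_{s'\ge s}m_{i(s')}$. Let $\Pi$ be the set of vectors $\bpi\ge0$ of total mass $m_1$ that put mass at most $m_i$ on blocks $i,\dots,I$ together, for every $i$. Define
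\begin{equation}\label{eq:Phi}
\Phi(\y)=\max_{\bpi\in\Pi}\Big\{\ip{\bpi}{\mathbf o-\y}-\frac{\|\bpi\|^2}{2L'}\Big\},\qquad
Q(\x)=\frac\mu2\|\x\|^2+\Phi(A\x),
\end{equation}
and let $\bpi(\y)$ be the maximizer.

\begin{lemma}\label{lem:chain}
The functions in \eqref{eq:Phi} have the following properties.
\begin{enumerate}
\item[(a)] $\Phi$ and $\x\mapsto\Phi(A\x)$ are convex and $L'$-smooth, and $\nabla\Phi(\y)=-\bpi(\y)$.
\item[(b)] If $\zeta<m_I/(2L')$ and $|y_{s'}|\le\zeta$ for all $s'\ge s$, then $\pi_{s'}(\y)=0$ for all $s'>s$.
\item[(c)] $Q(0)-\min Q\le2e_1$, and the last block of the minimizer $\x^*$ has norm at least $m_I/(\mu\sqrt{3n})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The conjugate of a $(1/L')$-strongly convex function is $L'$-smooth, with gradient given by the maximizer. The row and column sums give $\|A\|\le1$.

(b) Suppose $\pi_{s'}>0$ with $s'>s$. Moving mass from $s'$ to $s$ is feasible. Since $\pi_s\le m_{i(s)}$, the objective increases at rate at least $2m_{i(s)}/L'-2\zeta-m_{i(s)}/L'>0$. This contradicts optimality.

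(c) For $s$ in block $i$,
\begin{equation}\label{eq:offset}
0\le o_s\le\frac{32nm_i}{15L'}\le\frac8{45}\cdot\frac{m_i}{\mu n}.
\end{equation}
Hence $Q(0)\le m_1o_1\le e_1$. Taking $\bpi$ uniform on the first block gives $Q\ge-\|\bpi\|^2(\frac1{2\mu}+\frac1{2L'})\ge-e_1$. This proves the first claim.

Now let $\bpi=\bpi(A\x^*)$, so that $\x^*=A^\top\bpi/\mu$. The gradient of the maximized objective at $\bpi$ is $\mathbf o-AA^\top\bpi/\mu-\bpi/L'$. Let $P_i$ be the mass of $\bpi$ on block $i$. Block $i$ of $A^\top\bpi$ also has mass $P_i$, so its squared norm is at least $P_i^2/(3n)$.

We show by induction that $P_i+\dots+P_I=m_i$. This holds for $i=1$. Suppose it holds for $i$ but fails for $i+1$. Then $P_i\ge15m_i/16$ and $P_{i+1}\le m_i/16$. It is feasible to remove a small mass from block $i$, in proportion to $\bpi$, and spread it uniformly on block $i+1$. The entries of $AA^\top\bpi$ on block $i+1$ sum to at most $P_{i+1}$. By \eqref{eq:offset}, the objective increases at rate at least
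\[
\frac{P_i}{3\mu n}-\frac8{45}\cdot\frac{m_i}{\mu n}-\frac{2P_{i+1}}{\mu n}\ge\Big(\frac5{16}-\frac8{45}-\frac18\Big)\frac{m_i}{\mu n}>0 .
\]
This is a contradiction. Thus $P_I=m_I$, and the second claim follows.
\end{IEEEproof}

The last lemma is a form of the standard random rotation argument.

\begin{lemma}\label{lem:hide}
Let $U$ be a uniformly random $q\times D$ matrix with orthonormal columns $U_u$. A randomized procedure adaptively chooses at most $N$ points of norm at most $W$. It is told $U^\top\w$ after choosing $\w$, may ask to see columns between choices, and has no other information on $U$. Let $\zeta>0$, and let $q$ be large enough in terms of $N,D,W/\zeta$. With probability at least $1/2$, every chosen point satisfies $|\ip{\w}{U_u}|\le\zeta$ for all columns not seen before it was chosen.
\end{lemma}
\begin{IEEEproof}
Let $E_r$ be the span of the points chosen and columns seen before the $r$-th choice. Let $\mathbf d_r$ be the normalized component of the $r$-th point orthogonal to $E_r$, omitted if that component is zero. These vectors are orthonormal. Let $Z$ be the matrix they form.

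Given the information before the $r$-th choice, the law of $U$ is invariant under orthogonal maps that fix $E_r$ pointwise. So $\E\ip{\mathbf d_r}{U_u}^2\le1/(q-N-D)$. Put $\vartheta=\min\{1/2,\zeta/(2W)\}$. By Markov's inequality, $\|U^\top Z\|_F\le\vartheta$ with probability at least $1/2$ once $q\ge N+D+2ND/\vartheta^2$.

Every chosen point can be written as $\w=U\x+Z\y$, with $\x$ supported on the columns already seen. On the event above,
\[
W^2\ge\|\x\|^2+\|\y\|^2-2\vartheta\|\x\|\|\y\|\ge(1-\vartheta^2)\|\y\|^2 .
\]
Thus $\|\y\|\le2W$, and every unseen column has $|\ip{\w}{U_u}|\le2\vartheta W\le\zeta$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all label distributions, data shares and periods, all $\kappa\ge13$ and all $0<\varepsilon\le2^{-22}\Delta$,
\[
T^*(\varepsilon)\ge c\,\mathcal T(2^{22}\varepsilon).
\]
\end{theorem}
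\begin{IEEEproof}
\emph{Step 1: parameters.} Let $n=2^J$ be the largest power of two with $12n^2\le\kappa-1$. Then $n=\Theta(\sqrt\kappa)$ and $n\le n_\kappa$. Let $I$ be the largest integer with $64\cdot256^{I-1}\varepsilon\le\Delta$, and set
\[
e_i=32\cdot256^{I-i}\varepsilon,\qquad m_i=\sqrt{\mu ne_i},\qquad h_i=\tfrac12H\big(128\cdot4^{I-i}e_i\big).
\]
By \eqref{eq:H} and Lemma~\ref{lem:dual}(a),
\begin{equation}\label{eq:budget}
G\,\Gamma(h_i,n)>8\cdot2^{I-i}\sqrt{\mu e_i}.
\end{equation}
Let $f_{i,l}$ and $\bphi^{i,l}$ be given by Lemma~\ref{lem:dual}(b) for $(h_i,n)$. In block $i$ of $A$, let the $s$-th row have the value $2^{-l}f_{i,l}$ on its \emph{band} $l$, which consists of the columns
\[
s+2^l-1,\ \dots,\ s+2^{l+1}-2\qquad(l=0,\dots,J),
\]
and zero elsewhere. The bands of a row are disjoint. Each block is Toeplitz with row sums one, so its column sums are at most one. Hence Lemma~\ref{lem:chain} applies.

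\emph{Step 2: class losses.} List the pairs $(i,l)$ with $f_{i,l}>0$ as $r=1,\dots,\bar r$, in nondecreasing order of their \emph{lag} $2^lh_i$. For $r=(i,l)$, let $A_r$ be the part of $A$ formed by the bands $l$ of block $i$, and let $\bphi^r=\bphi^{i,l}$.

Let $\zeta>0$ be small. Choose a $C^1$ function $\chi$ that vanishes on $[-\zeta,\zeta]$ and satisfies $0\le\chi'\le1$ and $|\chi(x)-x|\le2\zeta$. Applying $\chi$ coordinatewise, put
\[
\Phi_r(\x)=\Phi\Big(\sum_{r'\le r}A_{r'}\x+\sum_{r'>r}A_{r'}\chi(\x)\Big),\qquad r=0,\dots,\bar r .
\]
For a $q\times3nI$ matrix $U$ with orthonormal columns, and $\x=U^\top\w$, define
\begin{equation}\label{eq:hard}
\ell_k(\w)=\frac\mu2\|\w\|^2+\Phi_{\bar r}(\x)+\sum_{r=1}^{\bar r}\phi_k^r\big(\Phi_r(\x)-\Phi_{r-1}(\x)\big).
\end{equation}
By \eqref{eq:cancel}, $F(\w)=\frac\mu2\|\w\|^2+\Phi(AU^\top\w)$. So Assumptions~\ref{a1} and~\ref{a2} hold, $\w^*=U\x^*$, and $F(0)-F^*\le2e_1\le\Delta$.

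We check Assumption~\ref{a3} with $R=F$. Each entry of the argument of $\Phi$ in $\Phi_r$ is within $2\zeta$ of the corresponding entry of $A\x$, and $\bpi(\cdot)$ is $L'$-Lipschitz. Hence
\[
\nabla(\Phi_r-\Phi_{r-1})(\x)=-\operatorname{diag}\big(1-\chi'(\x)\big)A_r^\top\bpi(A\x)+O(\zeta),
\]
uniformly in $\x$, with a constant that does not depend on $q$ or $U$. By Lemma~\ref{lem:dual}(b), every row of $\sum_r\phi_k^rA_r$ in block $i$ has norm at most $2/(\sqrt n\,\Gamma(h_i,n))$. The mass of $\bpi$ on that block is at most $m_i$. So \eqref{eq:budget} gives
\[
\|\nabla\ell_k-\nabla F\|\le\sum_i\frac{2\sqrt{\mu e_i}}{\Gamma(h_i,n)}+O(\zeta)\le\frac G2+O(\zeta).
\]
Fix $\zeta$ so small that this is at most $G$, that Lemma~\ref{lem:chain}(b) applies, and that
\begin{equation}\label{eq:zeta}
\frac{m_I}{\mu\sqrt{3n}}-\zeta\sqrt{3n}\ge\frac{m_I}{2\mu\sqrt n}.
\end{equation}

\emph{Step 3: a timetable for the columns.} Let $t_i=\frac n2\sum_{i'<i}h_{i'}$. The $u$-th column of block $i$ is \emph{released} at time $t_i+\min\{u,n\}h_i/2$. Call a point $\w$ chosen at time $t$ \emph{good} if $|x_u|\le\zeta$ for every column not released by time $t$. We claim that if a good point is sent to group $j$ at time $t$, then $\nabla F_j(\w)-\mu\w$ lies in the span of the columns of $U$ released by time $t+p_j$.

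Let $r_j$ be the number of pairs with lag less than $p_j$. By \eqref{eq:cancel}, $\ip{\bb_j}{\bphi^r}=-1$ for $r>r_j$, and these terms of \eqref{eq:hard} telescope. So $F_j-\frac\mu2\|\w\|^2$ is a linear combination of $\Phi_0,\dots,\Phi_{r_j}$.

Suppose one of these functions has a nonzero partial derivative in a column $u$ of block $i$ that is not released by time $t$. Since $\chi'(x_u)=0$, this column lies in a band $l$ with $2^lh_i<p_j$, in a row where the maximizer $\bpi$ is positive. Let this be the $s$-th row of block $i$.

We must have $t\ge t_i+(s-1)h_i/2$. This is trivial for the first row of $A$. For any other row, an earlier $t$ means that the preceding row and all later rows involve only unreleased columns. The argument of $\Phi$ is then at most $\zeta$ in absolute value on all those rows, which contradicts Lemma~\ref{lem:chain}(b).

Since $u\le s+2^{l+1}-2$, the column is released no later than
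\[
t_i+(s+2^{l+1}-2)h_i/2<t+2^lh_i<t+p_j .
\]
This proves the claim.

\emph{Step 4: conclusion.} Take any protocol that stops at a time $T\le t_I$, and draw $U$ uniformly. Including its output, the protocol chooses at most $N=1+\sum_j(1+t_I/p_j)$ points.

Consider a modified run in which each answer keeps $\mu\w$ and only the terms along columns released by its arrival time. Such answers can be computed from $\w$, $U^\top\w$ and the released columns. So Lemma~\ref{lem:hide} applies. For large $q$, all points of the modified run are good with probability at least $1/2$. On this event, Step 3 shows by induction that the modified run equals the true run.

No column of block $I$ is released by time $T$. On the same event, Lemma~\ref{lem:chain}(c) and \eqref{eq:zeta} therefore give
\[
F(\w_T)-F^*\ge\frac\mu2\|\w_T-\w^*\|^2\ge\frac{m_I^2}{8\mu n}=4\varepsilon .
\]
Hence some fixed $U$ has expected gap at least $2\varepsilon$, and $T^*(\varepsilon)\ge t_I$. Since $H$ is nonincreasing,
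\[
t_I=\frac n4\sum_{r=1}^{I-1}H\big(2^{12+10r}\varepsilon\big)\ge\frac n{4\ln1024}\int_{2^{22}\varepsilon}^{2^{12+10I}\varepsilon}H(e)\,\frac{de}e .
\]
The upper limit exceeds $\Delta$ by the maximality of $I$. This completes the proof.
\end{IEEEproof}

\subsection{Discussions}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
c\,\mathcal T(2^{22}\varepsilon)\le T^*(\varepsilon)\le C\,\mathcal T(\varepsilon/235).
\]
They also identify what replaces $\tau_{\max}$ at high accuracy. Let $p^*$ be the least $p$ such that $\blam$ lies in the affine hull of $\{\bb_j:p_j\le p\}$. The function $\Gamma(\cdot,n_\kappa)$ takes finitely many values and vanishes exactly when $h\ge p^*$. So $H(e)=p^*$ for all small $e$, which gives the following.

\begin{corollary}
For $\kappa\ge13$, $T^*(\varepsilon)=\Theta\big(p^*\sqrt\kappa\ln(1/\varepsilon)\big)$ as $\varepsilon\to0$, with absolute constants.
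\end{corollary}
The bound \eqref{eq:old} suggests making every group nearly IID. In the noiseless case, it is enough that $\blam$ lie in the affine hull of the fast groups, and at most $K$ of them are needed. With noise, large signed weights increase $V$. One can then minimize the residual in \eqref{eq:main}, which is convex in the weights.

The optimality statement has three limits. It is a worst case over the dimension. It does not show that the noise term $V$ is optimal, although Theorem~\ref{thm:lower} remains a valid lower bound under independent channel noise. Finally, it refers to Assumptions~\ref{a1}--\ref{a3}. The class losses \eqref{eq:hard} need not be convex or $L$-smooth, and requiring this of every worker may allow faster protocols.

\section{Conclusion}\label{sec:concl}
We have shown that a change of the server rule removes the Non-IID error floor of grouping asynchronous FL, accelerates its convergence, and frees the linear term from the maximum staleness. The remaining cost of label skew and stragglers is measured by the multi-rate EMD. Over a noiseless channel and under our assumptions, it determines the optimal training time for every grouping, up to absolute constants in time and accuracy. The results are theoretical, and we have not optimized the constants. The optimal joint dependence on label skew and channel noise remains open.

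\end{document}
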